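# A Short Proof That Scenario Grouping Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

The lower bounds produced by scenario decomposition of a stochastic program can be tightened by solving scenarios in groups. Ryan, Ahmed, Dey and Rajan posed the choice of groups as an optimization problem. They proved that it is NP-hard even when groups have at most three scenarios and there are as many candidate solutions as scenarios. We give a simpler proof of this result. A change to the diagonal of their cost matrix makes the cost of a group equal to its minimum degree minus two, and hardness then follows from one inequality, with no counting of groups and no case analysis of partitions. By a separate reduction, we also show that the problem is strongly NP-hard with only two candidate solutions, for every fixed maximum group size of at least three.

## 1 Introduction

Scenario decomposition bounds a stochastic program from below by letting each scenario choose its own first-stage solution. The bound can be improved by partitioning the scenarios into groups whose members must agree. Ryan, Ahmed, Dey and Rajan [7] (see also the journal version [8]) estimate this improvement from a set $\mathcal S$ of candidate solutions, and ask for the partition of the $K$ scenarios into groups of size at most $P$ with the largest estimate. Their main complexity result [7, Proposition 3] is that this problem is NP-hard even for $P=3$ and $|\mathcal S|=K$.

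We prove this result at full strength in Proposition 1. The only outside fact used is the NP-completeness of Partition into Triangles, which is also the starting point of [7]. The encoding of a graph by one scenario and one solution per vertex is due to [7] as well. Our contribution is to remove the large penalty from that encoding, so that a triangle costs exactly zero and every other nonempty admissible group has negative cost. The analysis of entire partitions, which makes up most of the original proof, is then unnecessary. Proposition 2 is an independent strengthening, in which $|\mathcal S|=2$ and $P\ge 3$ is any fixed integer.

We close this section with related work. Bounds from pairs of scenarios go back to Birge [1], and Sandıkçı, Kong and Schaefer [9] develop a hierarchy of bounds from larger groups. Maggioni and Spinelli [5] survey the area. Groups are chosen by clustering in [2], by optimizing a quantile bound for chance-constrained programs in [3], and by a column generation approach in [10]. The grouping problem of [7] is a special case of the vector partition problem studied by Onn [6]. Proposition 2 uses a standard idea from that setting, in which a convex penalty forces the parts to have equal sums (see, for example, [6, Proposition 2.4]).

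The only earlier proof that we know of the hardness result is the one in [7]. Our comparisons refer to that preprint, as we have not checked the full text of [8].

## 2 Scenario Grouping

We first recall the problem in the notation of [7]. We then give the short hardness proof, followed by the result for two candidate solutions.

### 2.1 Preliminaries

A stochastic program with scenario set $\mathcal K=\{1,\dots,K\}$ and first-stage feasible set $\mathcal X$ can be written as

$$z^*=\min_{x\in\mathcal X}\ \sum_{k\in\mathcal K} f_k(x),$$

where $f_k(x)$ is the cost of $x$ in scenario $k$, weighted by the probability of that scenario. Give each scenario its own copy $x_k$ of $x$, and express the equality of the copies as $\sum_k A_kx_k=0$. Pricing out these constraints with multipliers $\lambda$ gives the lower bound

$$z^*(\lambda)=\sum_{k\in\mathcal K}z_k^*(\lambda),\qquad z_k^*(\lambda)=\min_{x\in\mathcal X}\{f_k(x)+\lambda^\top A_kx\}.$$

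### 2.2 Optimal scenario grouping

Let $\mathcal S\subseteq\mathcal X$ be finite and nonempty. Define the *cost* of a group $C\subseteq\mathcal K$ by

$$h(C)=\min_{x\in\mathcal S}\ \sum_{k\in C}\bigl(f_k(x)+\lambda^\top A_kx\bigr),$$

so that $h(\emptyset)=0$. The estimated improvement from forming a group $\mathcal K_m$ is

$$\theta_m=h(\mathcal K_m)-\sum_{k\in\mathcal K_m}z_k^*(\lambda).$$

> *Scenario grouping problem* [7]: The input consists of a maximum group size $P$ and the numbers $f_k(x)+\lambda^\top A_kx$ and $z_k^*(\lambda)$ for $k\in\mathcal K$ and $x\in\mathcal S$. Find a partition $\mathcal K_1,\dots,\mathcal K_M$ of $\mathcal K$, with every $|\mathcal K_m|\le P$, that maximizes
> $$\sum_{m=1}^M\theta_m=\sum_{m=1}^M h(\mathcal K_m)-z^*(\lambda).\tag{1}$$

As in [7], groups may be empty. Our proofs apply whether $M$ is free or is prescribed to be any integer with $K/P\le M\le K$.

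### 2.3 Complexity

**Proposition 1.** *The scenario grouping problem is NP-hard when $P=3$ and $|\mathcal S|=K$, even if $\lambda=0$ and all values $f_k(x)$ lie in $\{-2,0,1\}$.*

*Proof.* We reduce from the following NP-complete problem [4, problem GT11].

> *Partition into Triangles:* Decide whether the vertex set of a simple graph $G=(V,E)$, with $|V|$ divisible by three, is a disjoint union of triples of pairwise adjacent vertices.

Take $\mathcal K=V$, $\mathcal X=\mathcal S=\{x^s:s\in V\}$, $P=3$, $\lambda=0$, and

$$f_k(x^s)=\begin{cases}-2&\text{if }k=s,\\ \phantom{-}1&\text{if }\{k,s\}\in E,\\ \phantom{-}0&\text{otherwise.}\end{cases}$$

This instance is built in polynomial time, and $z_k^*(0)=-2$ for every $k$.

Let $C$ be a group with $1\le|C|\le3$, and let $d_C(s)$ be the number of neighbors of $s$ in $C$. The sum $\sum_{k\in C}f_k(x^s)$ equals $d_C(s)-2\le0$ for $s\in C$, and $d_C(s)\ge0$ for $s\notin C$. Hence

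$$h(C)=\min_{s\in C}d_C(s)-2\ \le\ 0,\quad\text{with equality if and only if $C$ is a triangle.}\tag{2}$$

The objective (1) equals $2K+\sum_m h(\mathcal K_m)$. By (2), its maximum is $2K$ if and only if $V$ can be partitioned into triangles. □

The instance comes from a 0-1 stochastic program with linear costs. Let $x^s$ be the $s$th unit vector, and let $f_k(x)$ be the $k$th entry of $(N-2I)x$, where $N$ is the adjacency matrix of $G$. Then $x^k$ is the unique optimum of scenario $k$, so $\mathcal S$ is exactly the set of scenario optimal solutions.

To see what has been saved, note that [7] places $-K$ on the diagonal, in order to force the minimizing solution of a group to belong to one of its members. Relative to (2), this charges $K-2$ for each nonempty group, so the value of a partition depends on its number of parts. The proof in [7] therefore counts the groups and computes the target value $(K/3)(2-K)$. It then gives separate estimates for partitions containing a small group and partitions containing a triple that is not a triangle. With $-2$ on the diagonal the charge vanishes, while the minimum is still attained inside the group. Small groups and missing edges are then excluded for the same reason, namely that some member has fewer than two neighbors in its group.

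### 2.4 Two candidate solutions

Proposition 1 completes the proof of the result of [7]. We now show that hardness does not require many candidate solutions. For numbers $c_k$ indexed by scenarios, write $c(C)=\sum_{k\in C}c_k$.

**Proposition 2.** *For every fixed $P\ge3$, the scenario grouping problem is strongly NP-hard, even if $\lambda=0$, $\mathcal X=\mathcal S=\{0,1\}$, and $f_k(x)=c_kx$ with integers $c_k$ that sum to zero.*

*Proof.* In such an instance $h(C)=\min\{0,c(C)\}$. Thus $\sum_m h(\mathcal K_m)\le0$, with equality exactly when every $c(\mathcal K_m)$ is nonnegative. Since $c(\mathcal K)=0$, this means that every $c(\mathcal K_m)$ is zero. Maximizing (1) therefore decides whether $\mathcal K$ has a partition into zero-sum groups of size at most $P$.

We reduce the following strongly NP-complete problem [4, problem SP16] to this question, by the usual device of recording classes in low-order digits.

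> *Numerical 3-Dimensional Matching:* The input consists of disjoint classes $V_1,V_2,V_3$ of $q$ elements each, a positive integer size $a_k$ for each element, and a positive integer $B$. Decide whether the elements can be split into triples, each having one element from every class and total size $B$.

We may assume that the sizes sum to $qB$, since otherwise the answer is no. Subtract $B$ from each size in $V_1$. If $P>3$, add classes $V_4,\dots,V_P$, each with $q$ elements of size zero. Let $\mathcal K$ be the union of the classes, so that $a(\mathcal K)=0$. Call $C\subseteq\mathcal K$ *good* if it has exactly one element from each class and $a(C)=0$. The answer is yes if and only if $\mathcal K$ has a partition into good sets.

Put $R=P+1$, $\ell_i=R^{i-1}$ for $i<P$, and $\ell_P=-(\ell_1+\dots+\ell_{P-1})$. For $k\in V_i$, define $c_k=R^{P-1}a_k+\ell_i$. Writing $n_i=|C\cap V_i|$, we have

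$$c(C)=R^{P-1}a(C)+\sum_{i=1}^{P-1}(n_i-n_P)R^{i-1}.\tag{3}$$

Hence $c(\mathcal K)=0$, and $c(C)=0$ for every good set $C$.

Conversely, suppose that $1\le|C|\le P$ and $c(C)=0$. If $i$ were the least index with $n_i\ne n_P$, then (3) would show that $R$ divides $n_i-n_P$. This is impossible because $0<|n_i-n_P|<R$. So all $n_i$ are equal, and the size of $C$ forces them to equal one. Now (3) gives $a(C)=0$, so $C$ is good.

The nonempty zero-sum groups of size at most $P$ are therefore exactly the good sets. For fixed $P$, the construction takes polynomial time and increases the largest absolute value of the numbers by at most a constant factor. It therefore preserves strong NP-hardness. □

Replacing $\{0,1\}$ by $\{0,1,\dots,n-1\}$ multiplies $h$ by $n-1$. The same argument thus gives strong NP-hardness for any prescribed $|\mathcal S|=n$ with $2\le n\le K$.

In these instances $\mathcal S=\mathcal X$ and $z^*=0$, so $\sum_m h(\mathcal K_m)$ is the true lower bound obtained from the grouping. Consequently, for fixed $P\ge3$ and $\lambda=0$, it is strongly NP-hard to decide whether some grouping attains $z^*$, even for a stochastic program with a single binary variable.

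## 3 Conclusion

The NP-hardness of scenario grouping for $P=3$ and $|\mathcal S|=K$ follows from the single relation (2). A separate numerical reduction gives strong NP-hardness for $|\mathcal S|=2$ and every fixed $P\ge3$. Neither of these two thresholds can be lowered unless $\mathsf{P}=\mathsf{NP}$. All partitions have the same value when $|\mathcal S|=1$, the case $P=1$ is trivial, and the case $P=2$ is solved by weighted matching [7, Proposition 2].

## References

[1] BIRGE, J. R. The value of the stochastic solution in stochastic linear programs with fixed recourse. *Mathematical Programming 24* (1982), 314–325.

[2] CRAINIC, T. G., HEWITT, M., AND REI, W. Scenario grouping in a progressive hedging-based meta-heuristic for stochastic network design. *Computers and Operations Research 43* (2014), 90–99.

[3] DENG, Y., JIA, H., AHMED, S., LEE, J., AND SHEN, S. Scenario grouping and decomposition algorithms for chance-constrained programs. *INFORMS Journal on Computing 33* (2021).

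[4] GAREY, M. R., AND JOHNSON, D. S. *Computers and Intractability: A Guide to the Theory of NP-Completeness*. W. H. Freeman, 1979.

[5] MAGGIONI, F., AND SPINELLI, A. A survey on bounding techniques for stochastic optimization problems. *arXiv:2612.50172*.

[6] ONN, S. The complexity of vector partition. *arXiv:2109.06569* (2021). Published version: doi:10.1007/s10013-021-00523-6.

[7] RYAN, K., AHMED, S., DEY, S. S., AND RAJAN, D. Optimization driven scenario grouping. *Optimization Online* (version of May 4, 2016).

[8] RYAN, K., AHMED, S., DEY, S. S., RAJAN, D., MUSSELMAN, A., AND WATSON, J.-P. Optimization-driven scenario grouping. *INFORMS Journal on Computing 32* (2020). doi:10.1287/ijoc.2019.0924.

[9] SANDIKÇI, B., KONG, N., AND SCHAEFER, A. J. A hierarchy of bounds for stochastic mixed-integer programs. *Mathematical Programming 138* (2013), 253–272.

[10] ZHANG, W., WANG, K., JACQUILLAT, A., AND WANG, S. Optimized scenario reduction: Solving large-scale stochastic programs with quality guarantees. *INFORMS Journal on Computing 35*, 4 (2023), 886–908.
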